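\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand\var[1]{\mathsf{#1}}
\newcommand\bbR{\mathbb{R}}
\newcommand\bbE{\mathbb{E}}
\newcommand\bbP{\mathbb{P}}
\newcommand\cC{\mathcal{C}}
\newcommand\ip[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\diag}{diag}

\title{Stability and sharp rates for Principal Component Analysis\\ at the Wasserstein Fr\'echet mean}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A standard way to perform Principal Component Analysis (PCA) on probability distributions is to represent them by the optimal transport maps from their Fr\'echet mean. We prove that this representation is stable on average over the dataset, assuming only finite second moments. The modulus of stability is determined by the spectrum of Niculae's distributional PCA, and it is sharp. We then find how the error of PCA with \(m\) components depends on the intrinsic dimension \(k\) of the dataset, uniformly in the ambient dimension. For Gaussian data and \(k>2\), the worst case is of order exactly \(m^{-2/(k(k+2))}\). For general distributions, it tends to zero if and only if \(k\le1\).
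\end{abstract}

\section{Introduction}

When each observation is a point cloud, a histogram or a noisy measurement, a dataset is a list of distributions \(\{\nu_1,\ldots,\nu_n\}\) on \(\bbR^d\). Two forms of PCA for such data will concern us. \emph{Distributional PCA} \citep{niculae} finds the directions of \(\bbR^d\) that carry the data. \emph{Transportation PCA}, also called tangent PCA or log-PCA \citep{wang2013,cazelles,masarotto}, describes how the distributions differ from one another. It applies ordinary PCA to the optimal maps from the Fr\'echet mean to the \(\nu_i\).

The second method is useful only if similar distributions receive similar maps. Existing guarantees of this kind need a reference measure with a well-behaved density, or maps with a controlled Lipschitz constant. The Fr\'echet mean is dictated by the data and need not provide either. For instance, it is discrete whenever the data are. We dispense with these assumptions and show the following.
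\begin{itemize}
\item If the data move by \(\varepsilon\) in Wasserstein distance, the maps move on average by at most about \((\sum_a\min\{\lambda_a,\sigma\varepsilon\})^{1/2}\). Here \(\lambda_a\) are the eigenvalues of distributional PCA and \(\sigma^2\) is the Fr\'echet variance.
\item On Gaussian data of low intrinsic dimension, transportation PCA converges at a polynomial rate, whatever the ambient dimension and the conditioning of the covariances.
\item On general data of intrinsic dimension above one, it can miss a fixed share of the variance with any given number of components. For bounded data, decay of the \(\lambda_a\) rules this out.
\end{itemize}
After recalling the two methods, we derive the stability bound, then the error rates, and finally the examples that match them.

\section{Background}

All distributions have finite second moments, and \(\nu_i\) has mean \(\mu_i\) and covariance \(\Sigma_i\). Gaussians may be degenerate. We write \(\avg_i\) for \(\frac1n\sum_i\), \(|\cdot|\) for the Euclidean norm, and \(\|\var{x}\|=(\bbE|\var{x}|^2)^{1/2}\). The distance \(W_2(\alpha,\beta)\) is the minimum of \(\|\var{x}-\var{y}\|\) over couplings \(\var{x}\sim\alpha\), \(\var{y}\sim\beta\). We often \emph{glue}: given \(\var{x}\sim\alpha\) and a coupling of \(\alpha\) and \(\beta\), we enlarge the probability space by a \(\var{y}\) such that \((\var{x},\var{y})\) has that coupling as its law. Constants in \(\lesssim\) and \(\asymp\) depend at most on the intrinsic dimension \(k\) defined in Section~\ref{sec:rates}. They never depend on \(n\) or \(d\).

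\paragraph{Distributional PCA.}
Let \(S=\avg_i(\mu_i\mu_i^\top+\Sigma_i)\) have eigenvalues \(\lambda_1\ge\dots\ge\lambda_d\), and let \(Q_p\) project onto its top \(p\) eigenvectors. For \(\var{x}_i\sim\nu_i\),
\begin{equation}\label{eq:dpca}
\avg_i\|(I-Q_p)\var{x}_i\|^2=\sum_{a>p}\lambda_a .
\end{equation}
\citet{niculae} shows that this is the least mean squared \(W_2\) reconstruction error of any orthogonal projection of rank \(p\). We will use this error with a penalty of \(t\ge0\) per component:
\[
\Phi(t)=\min_{0\le p\le d}\Big\{pt+\sum_{a>p}\lambda_a\Big\}=\sum_a\min\{\lambda_a,t\}.
\]
Note that \(\Phi(t)\le dt\), and that \(\Phi(ct)\le c\,\Phi(t)\) for \(c\ge1\).

\paragraph{Alignments.}
A \emph{Fr\'echet mean} is a minimizer \(\rho\) of \(\avg_iW_2^2(\rho,\nu_i)\). One always exists \citep{agueh}, and we call the minimum \(\sigma^2\). An \emph{alignment} is a family \((\var{x},\var{x}_1,\ldots,\var{x}_n)\) in which each \((\var{x},\var{x}_i)\) is an optimal coupling of the same Fr\'echet mean \(\rho\) with \(\nu_i\).

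For any random vector \(\var{x}\) and any \(\var{y}_i\sim\nu_i\), with average \(\bar{\var{y}}\), we have
\begin{equation}\label{eq:basic}
\avg_i\|\var{y}_i-\var{x}\|^2
=\avg_i\|\var{y}_i-\bar{\var{y}}\|^2+\|\bar{\var{y}}-\var{x}\|^2
\ \ge\ \sigma^2+\|\bar{\var{y}}-\var{x}\|^2 .
\end{equation}
Hence an alignment has \(\var{x}=\avg_i\var{x}_i\). Since \(\avg_i\|\var{y}_i-\bar{\var{y}}\|^2=\tr S-\|\bar{\var{y}}\|^2\), alignments are exactly the couplings of the \(\nu_i\) that maximize the norm of their average.

\paragraph{Transportation PCA.}
Fix an alignment and apply ordinary centered PCA to \(\var{x}_1,\ldots,\var{x}_n\) in the Hilbert space \(L^2\). Let \(\hat{\var{x}}_i\) be the reconstruction of \(\var{x}_i\) from \(m\) components. As for points, we can measure the unexplained variance or the reconstruction error:
\[
V_m=\avg_i\|\var{x}_i-\hat{\var{x}}_i\|^2,\qquad
R_m=\avg_iW_2^2\big(\nu_i,\operatorname{law}(\hat{\var{x}}_i)\big)\le V_m .
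\]
If \(\var{x}'_1,\ldots,\var{x}'_n\) comprise at most \(m\) distinct elements of \(L^2\), then optimality of PCA gives
\begin{equation}\label{eq:quant}
V_m\le\avg_i\|\var{x}_i-\var{x}'_i\|^2 .
\end{equation}

\section{Deriving stability at the Fr\'echet mean}

We keep the reference fixed and let every data point move.

\begin{definition}[Perturbation]
Let \((\var{x},\var{x}_1,\ldots,\var{x}_n)\) be an alignment with \(\var{x}\sim\rho\). A \emph{perturbation of size \(\varepsilon\)} consists of distributions \(\nu'_i\) with \(\avg_iW_2^2(\nu_i,\nu_i')\le\varepsilon^2\), together with optimal couplings \((\var{x},\var{x}_i')\) of \(\rho\) and \(\nu_i'\).
\end{definition}

The \(\nu'_i\) may be other members of the dataset. So the next theorem also compares the maps of nearby data points.

\begin{theorem}\label{thm:stab}
For every dataset, every alignment and every perturbation of size \(\varepsilon\),
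\[
\avg_i\bbE|\var{x}_i-\var{x}_i'|\ \le\ \varepsilon+5\sqrt{\Phi\big(\varepsilon(\sigma+\varepsilon)\big)} .
\]
In particular, if all \(\nu_i\) and \(\nu'_i\) are supported in the unit ball and \(\varepsilon\le1\), then
\begin{equation}\label{eq:l2}
\avg_i\|\var{x}_i-\var{x}_i'\|^2\le2\varepsilon+10\sqrt{\Phi(2\varepsilon)}\lesssim\sqrt{d\varepsilon}.
\end{equation}
\end{theorem}

The idea is that two nearly optimal couplings that differ a lot can be spliced into one that beats the optimum. Call two families \(\var{x}_i,\var{y}_i\sim\nu_i\) an \emph{\(\eta\)-pair} if some random vector \(\var{x}\) satisfies
\[
\tfrac12\avg_i\big(\|\var{x}_i-\var{x}\|^2+\|\var{y}_i-\var{x}\|^2\big)\le\sigma^2+\eta .
\]
For such a pair we write \(\var{c}_i=(\var{x}_i+\var{y}_i)/2\) and \(\var{d}_i=(\var{x}_i-\var{y}_i)/2\).

\begin{lemma}[Splicing]\label{lem:splice}
Every \(\eta\)-pair satisfies \(\big(\avg_i\bbE|\var{x}_i-\var{y}_i|\big)^2\le(4+2\pi)\,\Phi(\eta)\).
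\end{lemma}

\begin{proof}[Proof of the lemma]
Fix \(p\). Let \(\var{g}\) be a standard Gaussian vector in the range of \(Q_p\), independent of everything else. Let \(\var{s}_i\) be the sign of \(\ip{\var{g}}{\var{d}_i}\), with ties broken by a fair coin, and put \(\var{z}_i=\var{c}_i+\var{s}_i\var{d}_i\).

Conditionally on \(\var{x}\) and the pair, each \(\var{z}_i\) equals \(\var{x}_i\) or \(\var{y}_i\) with probability \(1/2\). Thus \(\var{z}_i\sim\nu_i\) and \(\avg_i\|\var{z}_i-\var{x}\|^2\le\sigma^2+\eta\). By \eqref{eq:basic}, \(\|\bar{\var{z}}-\var{x}\|^2\le\eta\). Since \(\var{g}\) is centered and independent of \(\bar{\var{c}}-\var{x}\),
\[
\sqrt{2/\pi}\,\avg_i\bbE|Q_p\var{d}_i|
=\avg_i\bbE|\ip{\var{g}}{\var{d}_i}|
=\bbE\ip{\var{g}}{\bar{\var{z}}-\var{x}}
\le\sqrt{p\eta}.
\]
In the remaining directions, \(\|(I-Q_p)\var{d}_i\|\le\|(I-Q_p)\var{x}_i\|\), because \(\var{x}_i\) and \(\var{y}_i\) have the same law. By \eqref{eq:dpca} and Cauchy--Schwarz,
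\[
\avg_i\bbE|\var{d}_i|
\le\sqrt{\tfrac\pi2\,p\eta}+\Big(\sum_{a>p}\lambda_a\Big)^{1/2}
\le\sqrt{1+\tfrac\pi2}\,\Big(p\eta+\sum_{a>p}\lambda_a\Big)^{1/2}.
\]
It remains to minimize over \(p\).
\end{proof}

\begin{proof}[Proof of the theorem]
Glue \(\var{y}_i\sim\nu_i\) optimally to \(\var{x}_i'\). Then
\[
\|\var{y}_i-\var{x}\|\le W_2(\nu_i,\nu'_i)+W_2(\rho,\nu_i')\le W_2(\rho,\nu_i)+2W_2(\nu_i,\nu_i'),
\]
so \(\avg_i\|\var{y}_i-\var{x}\|^2\le(\sigma+2\varepsilon)^2\). In other words,
\begin{equation}\label{eq:pair}
(\var{x}_i,\var{y}_i)\text{ is a }2\varepsilon(\sigma+\varepsilon)\text{-pair},
\qquad\text{and}\qquad
\avg_i\|\var{y}_i-\var{x}'_i\|^2\le\varepsilon^2 .
\end{equation}
Lemma~\ref{lem:splice} gives the first claim, as \(2(4+2\pi)<25\). In the unit ball, \(\sigma\le1\) and \(|\var{x}_i-\var{x}'_i|\le2\), which gives \eqref{eq:l2}.
\end{proof}

The Fr\'echet mean need not be computed exactly. For any reference \(\rho\) with \(\avg_iW_2^2(\rho,\nu_i)=s^2\), the same proof gives the bound \(\varepsilon+\sqrt{(4+2\pi)\Phi(\eta)}\), where \(\eta=s^2-\sigma^2+2\varepsilon(s+\varepsilon)\).

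\section{Deriving the error of transportation PCA}\label{sec:rates}

We now ask whether a dataset with few degrees of freedom is captured by few components.

\begin{definition}[Intrinsic dimension]
Let \(k>0\). A dataset is \emph{\(k\)-dimensional} if each \(\nu_i\) has second moment at most \(1\) and, for every \(\delta\in(0,1]\), the dataset is covered by at most \(3\delta^{-k}\) closed \(W_2\)-balls of radius \(\delta\) centered at data points.
\end{definition}

The constants \(1\) and \(3\) only fix the scale. After rescaling, the definition includes any sample from a Lipschitz family of distributions indexed by \([0,1]^k\). For a \(k\)-dimensional dataset of points, \eqref{eq:quant} gives \(V_m\lesssim m^{-2/k}\). Distributions behave differently.

\begin{theorem}\label{thm:rates}
Let \(m\ge3\). Suprema below are over \(k\)-dimensional datasets and their alignments, with \(n\) and \(d\) arbitrary. Every statement also holds with \(R_m\) in place of \(V_m\).
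\begin{enumerate}
\item[(a)] For Gaussian datasets and \(k>2\),
\[
\sup V_m\asymp m^{-\frac{2}{k(k+2)}} .
\]
\item[(b)] For arbitrary datasets, and also for those supported in the unit ball,
\[
\sup V_m\asymp m^{1-1/k}\quad\text{if }k<1,
\qquad\qquad
\sup V_m\asymp1\quad\text{if }k>1 .
\]
If \(k=1\), then \((\log m)^{-1/2}\lesssim\sup V_m\lesssim(\log m)^{-1/4}\).
\item[(c)] Every \(k\)-dimensional dataset supported in the unit ball satisfies
\[
V_m\lesssim m^{-1/k}+\sqrt{\Phi(m^{-1/k})}.
\]
\end{enumerate}
\end{theorem}

This section proves the upper bounds for \(V_m\), and the next proves the lower bounds for \(R_m\). We use two lemmas. The first builds a second coupling of the data, one that respects their covering numbers.

\begin{lemma}[Tree coupling]\label{lem:tree}
A \(k\)-dimensional dataset has a coupling \(\var{u}_i\sim\nu_i\) and successively finer partitions \(\cC_0,\cC_1,\ldots\) of the indices such that \(|\cC_l|\le3\cdot2^{lk}\), and \(\|\var{u}_i-\var{u}_j\|\le2^{2-l}\) whenever \(i\) and \(j\) share a cell of \(\cC_l\).
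\end{lemma}

\begin{proof}
At level \(l\), take the centers of a cover of radius \(2^{-l}\). Stop at a level where every data distribution is a center. Join each center at level \(l\ge1\) to a nearest center at level \(l-1\), and glue optimal couplings along the edges of the resulting forest. Let \(\var{u}_i\) be the vector attached to \(\nu_i\) at the last level. It lies within \(\sum_{j\ge l}2^{-j}=2^{1-l}\) of the vector at its level-\(l\) ancestor. Let \(\cC_l\) group the indices by this ancestor, and keep the partition constant after the last level.
\end{proof}

Families \(\var{u}=(\var{u}_i)_i\) form a Hilbert space with inner product \(\avg_i\bbE\ip{\var{u}_i}{\var{v}_i}\). Let \(E_l\) replace each \(\var{u}_i\) by the average over its cell of \(\cC_l\), let \(E_{-1}=0\), and let \(D_l=E_l-E_{l-1}\). The \(D_l\) are mutually orthogonal projections. The tree coupling satisfies
\begin{equation}\label{eq:tree}
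\|\var{u}_i-(E_l\var{u})_i\|\le2^{2-l},\qquad\|(D_l\var{u})_i\|\le2^{3-l}.
\end{equation}

The second lemma improves on splicing for Gaussian data. Instead of only flipping the signs of the differences \(\var{d}_i\), we can couple them anew in any way we like.

\begin{lemma}[Gaussian splicing]\label{lem:gauss}
In a \(k\)-dimensional Gaussian dataset with \(k>2\), every \(\eta\)-pair with \(\eta>0\) satisfies \(\avg_i\|\var{x}_i-\var{y}_i\|^2\lesssim\eta^{2/(k+2)}\).
\end{lemma}

\begin{proof}
The vector \(\var{d}_i\) is centered; call its covariance \(\Delta_i\). We first claim that
\begin{equation}\label{eq:free}
\|\avg_i\var{h}_i\|^2\le\eta\qquad\text{for every coupling }\var{h}_i\sim N(0,\Delta_i).
\end{equation}
Let \((\var{x}^\circ,\var{c}_1^\circ,\ldots,\var{c}^\circ_n)\) be jointly Gaussian with the mean and covariance of \((\var{x},\var{c}_1,\ldots,\var{c}_n)\), and independent of the \(\var{h}_i\). The vector \(\var{c}_i\) has mean \(\mu_i\) and covariance \(\Sigma_i-\Delta_i\), so \(\var{z}_i=\var{c}^\circ_i+\var{h}_i\) has law \(\nu_i\). Moreover,
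\[
\|\var{z}_i-\var{x}^\circ\|^2=\|\var{c}_i-\var{x}\|^2+\|\var{d}_i\|^2
=\tfrac12\big(\|\var{x}_i-\var{x}\|^2+\|\var{y}_i-\var{x}\|^2\big).
\]
By \eqref{eq:basic} and independence, \(\eta\ge\|\bar{\var{z}}-\var{x}^\circ\|^2\ge\|\avg_i\var{h}_i\|^2\). This proves \eqref{eq:free}.

Put \(t=\avg_i\|\var{d}_i\|^2\). As \(t\le1\), we may assume \(\eta\le1\). Since \(\|\var{x}_i\|=\|\var{y}_i\|\), we have \(\|\var{d}_i\|^2=\bbE\ip{\var{d}_i}{\var{x}_i}\). Take the tree coupling, and glue \(\var{h}_i\) to \(\var{u}_i\) so that \((\var{h}_i,\var{u}_i)\) is Gaussian with the mean and covariance of \((\var{d}_i,\var{x}_i)\). For every \(L\ge0\), \eqref{eq:tree} gives
\[
t=\avg_i\bbE\ip{\var{h}_i}{\var{u}_i}
\le2^{2-L}\sqrt t+\sum_{l=0}^L\avg_i\bbE\ip{\var{h}_i}{(D_l\var{u})_i}.
\]

Fix \(l\). On a cell \(C\in\cC_l\), all the vectors \((D_l\var{u})_i\) equal one vector \(\var{v}_C\). The \(l\)-th term depends only on the laws of the separate tuples \((\var{v}_C,(\var{h}_i)_{i\in C})\). To evaluate it, we may therefore make these tuples independent. The \(\var{h}_i\) are centered, so \eqref{eq:free} and \eqref{eq:tree} yield
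\[
\avg_i\bbE\ip{\var{h}_i}{(D_l\var{u})_i}
=\bbE\Big\langle\avg_i\var{h}_i,\ \sum_C(\var{v}_C-\bbE\var{v}_C)\Big\rangle
\le\sqrt{\eta\,|\cC_l|}\;2^{3-l}.
\]
Since \(k>2\), summing gives \(t\lesssim4^{-L}+\sqrt\eta\,2^{L(k/2-1)}\). Choose \(L\) with \(2^{-L}\asymp\eta^{1/(k+2)}\).
\end{proof}

Together with \eqref{eq:pair} and \(\sigma\le1\), this gives a dimension-free companion to Theorem~\ref{thm:stab}. For a \(k\)-dimensional Gaussian dataset with \(k>2\), every perturbation of size \(\varepsilon\in(0,1]\) satisfies
\begin{equation}\label{eq:gstab}
\avg_i\|\var{x}_i-\var{x}'_i\|^2\lesssim\varepsilon^{2/(k+2)} .
\end{equation}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:rates}]
\emph{Parts (a) and (c).} Cover the dataset by at most \(m\) balls of radius \(\varepsilon=(3/m)^{1/k}\), and let \(\nu_{j(i)}\) be the center of a ball containing \(\nu_i\). Then \(\var{x}'_i=\var{x}_{j(i)}\) is a perturbation of size \(\varepsilon\). Combine \eqref{eq:quant} with \eqref{eq:gstab} for (a), and with \eqref{eq:l2} for (c).

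\emph{Part (b).} Take the tree coupling. Write \(\bbE[\var{x}\mid\var{x}_i]=F_i(\var{x}_i)\) and put \(\var{f}_i=F_i(\var{u}_i)\), so that \(\|\var{f}_i\|\le\|\var{x}\|\le1\). For a cell \(C\in\cC_l\), let \(w_C=|C|/n\), let \(\var{x}_C\) be the average of the \(\var{x}_i\) over \(C\), and set
\[
v_C^2=\frac1{|C|}\sum_{i\in C}\|\var{x}_i-\var{x}_C\|^2\le1,
\qquad
\Lambda_C=\frac1n\sum_{i\in C}\bbE\ip{\var{f}_i}{\var{u}_i-(E_l\var{u})_i}.
\]
By \eqref{eq:quant}, \(V_m\le\sum_{C\in\cC_l}w_Cv_C^2\) at every level with \(3\cdot2^{lk}\le m\). Call these levels admissible.

Now make one cell \(C\) follow a random member. Draw \(\var{j}\) uniformly from \(C\), independently of the alignment. Given \(\var{j}=j\) and the alignment, draw \((\var{y}_i)_{i\in C}\) from the conditional law of \((\var{u}_i)_{i\in C}\) given \(\var{u}_j\), evaluated at \(\var{x}_j\). Put \(\var{y}_i=\var{x}_i\) for \(i\notin C\). Then \(\var{y}_i\sim\nu_i\), and for \(i,j\in C\),
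\[
\bbE[\ip{\var{x}}{\var{y}_i}\mid\var{j}=j]=\bbE\ip{\var{f}_j}{\var{u}_i},
\qquad
\bbE\ip{\var{x}}{\var{x}_i}=\bbE\ip{\var{f}_i}{\var{u}_i}.
\]
Hence \(\avg_i\|\var{y}_i-\var{x}\|^2=\sigma^2+2\Lambda_C\). On the other hand, \(\|\var{y}_i-\var{x}_{\var{j}}\|\le2^{2-l}\) for \(i\in C\), and \(\|\var{x}_{\var{j}}-\var{x}_C\|=v_C\). So \(\|\bar{\var{y}}-\var{x}\|\ge w_C(v_C-2^{2-l})\). By \eqref{eq:basic}, \(\Lambda_C\ge0\) and
\begin{equation}\label{eq:cell}
w_C^2v_C^2\lesssim\Lambda_C+w_C^2\,4^{-l}.
\end{equation}
Since \(\Lambda_C\le w_C2^{2-l}\), this gives \(w_Cv_C^2\lesssim2^{-l}\). Summing over the cells of the last admissible level gives \(V_m\lesssim m^{1-1/k}\). Together with \(V_m\le1\), this settles \(k\ne1\).

For \(k=1\), let \(b_j\) be the norm of the family \(D_j\var{f}\), so that \(\sum_jb_j^2\le1\). Expanding \(\var{u}-E_l\var{u}=\sum_{j>l}D_j\var{u}\) gives \(\sum_{C\in\cC_l}\Lambda_C\le\sum_{j>l}2^{3-j}b_j\). At every admissible level, \(v_C\le1\), Cauchy--Schwarz and \eqref{eq:cell} give
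\[
V_m^2\le|\cC_l|\sum_{C\in\cC_l}w_C^2v_C^2\lesssim\sum_{j>l}2^{l-j}b_j+2^{-l}.
\]
By Young's convolution inequality, the right side is a sequence in \(l\) of bounded \(\ell^2\) norm. There are \(\asymp\log m\) admissible levels, so \(V_m^4\log m\lesssim1\).
\end{proof}

\section{Deriving the lower bounds}

Besides completing Theorem~\ref{thm:rates}, we show that both parts of Theorem~\ref{thm:stab} are sharp.

\begin{proposition}\label{prop:sharp}
\leavevmode
\begin{enumerate}
\item[(i)] Let \(\ell_0=1\), and let \(\varepsilon,\ell_1,\ldots,\ell_K\) be positive rationals with \(\varepsilon\le\sum_{a\ge1}\ell_a\le1\). Some Gaussian dataset with \(S\preceq\diag(\ell_0,\ldots,\ell_K)\) has a perturbation of size \(2\varepsilon\) with
\[
\avg_i\bbE|\var{x}_i-\var{x}_i'|\ge\frac12\Big(\sum_{a\ge0}\min\{\ell_a,\varepsilon\}\Big)^{1/2}.
\]
\item[(ii)] For arbitrarily small \(\varepsilon\), there are a dataset and a perturbation of size \(\varepsilon\), both in the unit ball of \(\bbR^4\), with \(\avg_i\|\var{x}_i-\var{x}'_i\|^2\gtrsim\sqrt\varepsilon\).
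\end{enumerate}
\end{proposition}

In each example, one distribution, the \emph{anchor}, has weight \(1/2\). Rational weights are realized by repeating data points. By convexity of the norm, when checking that a coupling maximizes the norm of the average, we need only consider competitors in which repeated points coincide.

We use three lemmas. The first detects a large reconstruction error.

\begin{lemma}\label{lem:orth}
Let \(P\) be a coordinate projection of \(\bbR^d\). Suppose that, in an alignment, \(P\var{x}_i=0\) for half of the indices. Suppose the other half splits into \(M\) equal groups, with \(P\var{x}_i=\pm\var{w}_g\) on group \(g\), where the \(\var{w}_g\) are orthogonal in \(L^2\) and have norm \(r\). If \(M\ge4(m+1)\), then \(R_m\ge r^2/8\).
\end{lemma}

\begin{proof}
We have \(\hat{\var{x}}_i=\sum_j\Pi_{ij}\var{x}_j\), where \(\Pi\) projects \(\bbR^n\) orthogonally onto the span of the constant vector and the \(m\) score vectors. The matrix \(G_{ij}=\frac1n\bbE\ip{P\var{x}_i}{P\var{x}_j}\) has trace \(r^2/2\) and operator norm \(r^2/(2M)\). So \(\avg_i\|P\hat{\var{x}}_i\|^2=\tr(\Pi G)\le r^2/8\). Since \(W_2(\nu_i,\operatorname{law}(\hat{\var{x}}_i))\ge\big|\|P\var{x}_i\|-\|P\hat{\var{x}}_i\|\big|\), we get \(\sqrt{R_m}\ge r/\sqrt2-r/\sqrt8=r/\sqrt8\).
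\end{proof}

In the next two constructions, a small part of each data point is correlated with the anchor. This small part decides how the large part is transported.

\begin{lemma}[Gaussian example]\label{lem:gex}
Let \(\xi\sim N(0,I_J/J)\), let \(U_1,\ldots,U_J\) be the cyclic shifts of \(\bbR^J\), and let \(e_0,\ldots,e_K\) be the standard basis of \(\bbR^{K+1}\). Let \(w\) be a rational probability vector on \(\{1,\ldots,K\}\), and let \(r,\varepsilon>0\) satisfy \(w_ar^2\le\varepsilon\) for all \(a\). Then the anchor \(e_0\otimes\xi\) and the vectors
\[
\var{x}_{a,j,\pm}=\varepsilon\,e_0\otimes\xi\ \pm\ r\,e_a\otimes U_j\xi,\qquad\text{of weight }\frac{w_a}{4J},
\]
form an alignment of their laws.
\end{lemma}

\begin{proof}
In a competing coupling, each vector has its own copy of \(\xi\). Put \(\delta_{aj}=\|\xi_{a,j,+}-\xi_{a,j,-}\|^2/4\) and \(\delta=\sum_{a,j}w_a\delta_{aj}/J\le1\). Then
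\[
\tfrac12\|\xi_{a,j,+}+\xi_{a,j,-}\|=\sqrt{1-\delta_{aj}}\le1-\delta_{aj}/2 .
\]
So block \(0\) of the average has squared norm at most \((1+\varepsilon-\varepsilon\delta/2)^2/4\le((1+\varepsilon)^2-\varepsilon\delta)/4\). By convexity, the other blocks contribute at most \(\sum_{a,j}w_a^2r^2\delta_{aj}/(4J)\le\varepsilon\delta/4\). The total is at most \((1+\varepsilon)^2/4\), which the stated coupling attains.
\end{proof}

\begin{lemma}[Discrete example]\label{lem:dex}
Let \(\omega\) be uniform on \(\{\pm1\}^L\), let \((e_z)_{z\in\{\pm1\}^L}\) be the standard basis of \(\bbR^{2^L}\), and let \(\circ\) denote the entrywise product. Let \(\alpha,\beta\in(0,\infty)^L\) satisfy \(\alpha_l\beta_l\ge r^22^{-l}\). Then the anchor \((0,\beta\circ\omega)\) and the vectors
\[
\var{x}_z=(r\,e_{z\circ\omega},\ \alpha\circ\omega),\qquad z\in\{\pm1\}^L,\quad\text{of weight }2^{-L-1},
\]
form an alignment of their laws.
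\end{lemma}

\begin{proof}
A competing coupling has copies \(\omega^0\) and \(\omega^z\) of \(\omega\). Let \(\var{z},\var{z}'\) be uniform indices, independent of each other and of these copies, and put \(p_l=\bbP(\omega^{\var{z}}_l\ne\omega^0_l)\). Four times the squared norm of the average is at most
\begin{equation}\label{eq:collide}
r^2\,\bbP\big(\var{z}\circ\omega^{\var{z}}=\var{z}'\circ\omega^{\var{z}'}\big)+|\alpha+\beta|^2-4\sum_l\alpha_l\beta_lp_l .
\end{equation}
Suppose the event in \eqref{eq:collide} occurs with \(\var{z}\ne\var{z}'\). Then \(\omega^{\var{z}}\) or \(\omega^{\var{z}'}\) differs from \(\omega^0\) somewhere. If \(l\) is the first such coordinate, then \(\var{z}\) and \(\var{z}'\) agree in their first \(l-1\) coordinates. By a union bound and independence, the probability in \eqref{eq:collide} is at most \(2^{-L}+2\sum_lp_l2^{1-l}\). So \eqref{eq:collide} is at most \(r^22^{-L}+|\alpha+\beta|^2\), which the stated coupling attains.
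\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:rates}]
\emph{Part (a).} Apply Lemma~\ref{lem:gex} with
\[
K=\big\lceil(8m+8)^{1/(k+2)}\big\rceil,\quad J=\lfloor K^{k+1}\rfloor,\quad w_a=1/K,\quad r=K^{-1/k},\quad\varepsilon=r^2/K .
\]
All distributions other than the anchor are within \(2r\) of one another. Those with the same \(a\) are within \(2\varepsilon\) of one another, since each is within \(\varepsilon\) of the law of \(r\,e_a\otimes\xi\). Thus \(2\) balls of radius \(\delta\) suffice for \(\delta\ge2r\), \(K+1\) suffice for \(\delta\ge2\varepsilon\), and \(2KJ+1\) always suffice. Since \(K=r^{-k}\) and \(KJ\le\varepsilon^{-k}\), at most \(3(2/\delta)^k\) balls are needed for every \(\delta\le2\).

Halving all vectors therefore gives a \(k\)-dimensional dataset. The \(KJ\ge4(m+1)\) vectors \(e_a\otimes U_j\xi\) are orthonormal in \(L^2\). Lemma~\ref{lem:orth}, with \(P\) deleting block \(0\), gives \(R_m\gtrsim r^2\asymp m^{-2/(k(k+2))}\).

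\emph{Part (b).} Let \(M=2^L\) be the least power of two with \(M\ge4(m+1)\). Apply Lemma~\ref{lem:dex} with
\[
\alpha_l=2^{-l/k},\qquad\beta_l=r^22^{l(1/k-1)},\qquad
r^2=\begin{cases}M^{1-1/k}&k<1,\\ L^{-1/2}&k=1,\\ 1&k>1.\end{cases}
\]
In each case \(r,|\alpha|,|\beta|\lesssim1\). Suppose \(z\) and \(z'\) agree in their first \(l\) coordinates. Couple their distributions by using \(\omega\) for \(z\) and \(z\circ z'\circ\omega\) for \(z'\). The first blocks coincide, so the distance is at most \(2(\sum_{j>l}\alpha_j^2)^{1/2}\lesssim2^{-l/k}\).

Hence \(2^l+1\) balls of radius \(\lesssim2^{-l/k}\) cover the dataset, for every \(l\ge0\). After shrinking by a factor depending only on \(k\), the dataset is \(k\)-dimensional and lies in the unit ball. The vectors \(e_{z\circ\omega}\) are orthonormal in \(L^2\), so Lemma~\ref{lem:orth} gives \(R_m\gtrsim r^2\).
\end{proof}

\begin{proof}[Proof of the proposition]
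\emph{Part (i).} Apply Lemma~\ref{lem:gex} with \(J=1\), \(r^2=\sum_{a\ge1}\min\{\ell_a,\varepsilon\}\ge\varepsilon\) and \(w_a=\min\{\ell_a,\varepsilon\}/r^2\). Then \(S=\frac12\diag(1+\varepsilon^2,w_1r^2,\ldots,w_Kr^2)\). Exchanging the signs \(+\) and \(-\) is a perturbation of size \(2\varepsilon\), and it has
\[
\avg_i\bbE|\var{x}_i-\var{x}'_i|=r\sqrt{2/\pi}\ge\tfrac12\sqrt{\varepsilon+r^2}.
\]

\emph{Part (ii).} Let \(N\) be a large multiple of \(6\), and put \(\theta=2\pi/N\), \(\varepsilon=\theta^2\) and \(\kappa=1/20\). For \(l\in\mathbb{Z}/N\), let \(q_l=(e^{\mathrm{i}\theta l},e^{2\pi\mathrm{i}l/3})\in\mathbb{C}^2\). Let \(\var{x}=q_{\var{l}}\), with \(\var{l}\) uniform.

For each integer \(g\in[N/6,N/3)\), let \(f_g\) be a convex function whose derivative rises linearly from \(0\) to \(1\) on \([\cos\theta(g+1),\cos\theta g]\) and is constant on either side. These intervals have disjoint interiors and length at least \(\theta/2\). So the average of the \(f_g''\) is at most \(2\). The potentials
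\[
\varphi_g(u,v)=\tfrac12|u|^2+\kappa f_g(\operatorname{Re}u),\qquad
\varphi_0=|\cdot|^2-\tfrac6N\textstyle\sum_g\varphi_g
\]
are therefore convex. Take the anchor \(\nabla\varphi_0(\var{x})\), and divide the other half of the weight equally among the \(\var{x}_g=\nabla\varphi_g(\var{x})\). The potentials average to \(|\cdot|^2/2\). For any coupling of the data, the Fenchel--Young inequality gives \(\|\bar{\var{y}}\|^2\le\frac12\|\bar{\var{y}}\|^2+\avg_i\bbE\varphi_i^*(\var{y}_i)\). Our coupling attains equality, so it is an alignment.

Leave the anchor unchanged, and let \(\nu'_g\) be uniform on the points
\[
q'_l=\nabla\varphi_g(q_l)+\big(0,\varepsilon e^{2\pi\mathrm{i}(l-1)/3}\big).
\]
This is a perturbation of size \(\varepsilon\). Write an optimal coupling as \((q_{\var{l}},q'_{\var{l}'})\), and represent \(\var{l}'-\var{l}\) by \(\var{j}\in(-N/2,N/2]\). With \(\chi\) the indicator of \(\{-g,\ldots,g\}\), this coupling maximizes
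\[
\bbE\cos\theta\var{j}+\kappa\,\bbE[\chi(\var{l}')\cos\theta\var{l}]-\tfrac32\varepsilon\,\bbP(\var{j}\not\equiv1\bmod3).
\]
The middle term is largest when \(\var{l}'=\var{l}\). The shift \(\var{l}'=\var{l}+1\) lowers it by only \(\kappa(\cos\theta g-\cos\theta(g+1))/N\le\kappa\theta^2\). Comparison with the shift thus gives \(\bbE\psi(\var{j})\le\kappa\theta^2\), where
\[
\psi(j)=\cos\theta-\cos\theta j+\tfrac32\theta^2\,\mathbf 1[j\not\equiv1\bmod3]\ \ge\ \theta^2|j-1|/10 .
\]
The last inequality is immediate for \(|j|\le1\). For \(2\le|j|\le N/2\), it follows from \(\cos\theta-\cos\theta j\ge\theta^2(2j^2/\pi^2-1/2)\). We conclude that \(\bbE\var{j}\ge1/2\).

Now walk along the cycle from \(\var{l}\) to \(\var{l}'\) in \(|\var{j}|\) steps, in the direction of the sign of \(\var{j}\). Both endpoints are uniform, so every edge has the same expected signed number of crossings, namely \(\bbE\var{j}/N\). The edge \((g,g+1)\) is therefore crossed with probability at least \(1/(2N)\). On this event, either \(\chi(\var{l})\ne\chi(\var{l}')\), or the walk also crosses \((-g-1,-g)\), which forces \(|\var{j}|\ge N/3\). In both cases the first complex coordinates of \(\var{x}_g\) and \(\var{x}'_g\) differ by at least \(\kappa\). Hence \(\|\var{x}_g-\var{x}'_g\|^2\ge\kappa^2/(2N)\gtrsim\sqrt\varepsilon\). Rescaling by an absolute constant puts everything in the unit ball.
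\end{proof}

\section{Discussion}

\paragraph{Illustration.}
Consider a dataset of intrinsic dimension \(k=3\). If it consists of points, PCA has error \(O(m^{-2/3})\). If it consists of Gaussians, the worst-case error of transportation PCA is of order \(m^{-2/15}\). For general distributions there is no uniform rate. If the supports are bounded and distributional PCA reports \(\lambda_a\lesssim a^{-2}\), then \(\Phi(t)\lesssim\sqrt t\) and the error is \(O(m^{-1/12})\). In this way the cheaper method supplies a guarantee for the more expensive one. The losses come from aligning at the Fr\'echet mean: ordinary PCA of the tree coupling of Lemma~\ref{lem:tree} has error \(O(m^{-2/k})\) on every \(k\)-dimensional dataset.

\paragraph{Related work.}
\citet{niculae} introduced distributional PCA and left open its relationship with the transportation PCA of \citet{masarotto}. Theorems~\ref{thm:stab} and~\ref{thm:rates}(c) give such a relationship.

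The closest results concern stability of transport maps from a regular reference. \citet{delalande} and \citet{gluing} obtain the \(L^2\) H\"older exponent \(1/6\) for densities bounded above and below on convex and John domains, respectively. The sharp exponent \(1/3\) in \(W_2\) is known for uniform measures on convex bodies \citep{openai} and for log-concave references \citep{wangwang}. For a general reference there is no H\"older bound at all \citep{letrouit}; our examples also use the near-ties between matchings discussed there. Those theorems are uniform over targets, whereas ours averages over the dataset and needs no density. By \eqref{eq:l2} and Proposition~\ref{prop:sharp}(ii), the sharp \(L^2\) exponent in our setting is \(1/4\) for \(d\ge4\).

\citet{gigli} gives the exponent \(1/2\) when one of the maps is Lipschitz. At a Fr\'echet mean the available Lipschitz bound is \(n\), which makes that estimate void for large datasets. The multi-marginal estimates of \citet{han} use a regular marginal and have constants depending on \(n\). \citet{xu} prove statistical rates for transportation PCA assuming smooth potentials, and point out the difficulty of transferring properties from the data to the mean. \citet{vesseron} quantify the distortion of the tangent embedding for \(2\times2\) covariances. We know of no earlier rates in terms of intrinsic dimension alone. Among our tools, the description of alignments is due to \citet{agueh}, the random signs in Lemma~\ref{lem:splice} are the hyperplane rounding of \citet{goemans}, and the sum over scales in Lemma~\ref{lem:gauss} is the chaining of \citet{dudley}.

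\paragraph{Limitations.}
We hold the reference fixed and do not claim that the Fr\'echet mean itself is stable, which is false without regularity \citep{carlier}. We have not determined the exact Gaussian rate for \(k\le2\), the exact power of the logarithm for \(k=1\), or whether the rate in Theorem~\ref{thm:rates}(c) is optimal.

\end{document}
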